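# Count Network Autoregression without the Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inference for the linear Poisson network autoregression of Armillotta and Fokianos requires a network that is known up to a vanishing error. We show that the stationary first-order model can be estimated with no link data, and we determine the cost. Suppose that $n$ nodes, each with $D$ equally weighted neighbors, are observed over $T$ transitions. Assume that a neighborhood records no events with probability at least $e^{-\kappa D}$ (jointly with a count of 0, and of 1, at the node), and that empirical frequencies concentrate at a polynomial rate. Leave the contemporaneous dependence and the rest of the network unrestricted. Then the minimax risk lies between $(nT)^{-C/D}$ and $(nT)^{-c/D}$ for $C\le D\le c\sqrt{\log(nT)}$, and it is bounded away from zero for $D\ge C\sqrt{\log(nT)}$. For the Gaussian AR-1 copula on unweighted networks of bounded degree, two consecutive snapshots suffice for a polynomial rate. Under conditional independence, $O(\log^5(nT))$ unobserved weighted neighbors per node can hide the network effect entirely.

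**Keywords:** identification, minimax lower bound, multivariate count time series, network misspecification, Poisson mixture.

**AMS 2020 subject classification:** 62M10, 62C20.

## 1 Introduction

A network autoregression explains the response of each node by its own past and by the past average of its neighbors. The coefficient of this average, the network effect, is usually the parameter of interest. Responses are often much easier to record than links. This paper asks how much of the network must be known in order to estimate the network effect when the responses are counts.

### 1.1 Related Work

Zhu et al. (2017) studied network autoregression for continuous data. Armillotta and Fokianos (2024), henceforth AF, introduced the Poisson network autoregression (PNAR). They model contemporaneous dependence by the waiting-time copula of Fokianos et al. (2020) and develop quasi-likelihood inference when the network size $N$ and the time span $T$ both diverge. Their Remark 5 excludes fixed $T$.

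Corollary 1 of AF gives consistency when the weight matrix $\mathbf W$ is replaced by $\mathbf W^*$ with $\sum_{i,j}|w_{ij}-w^*_{ij}|=o(1)$. For unweighted networks with out-degrees at most $\Delta$, a single wrong row contributes at least $1/(\Delta+1)$ to this sum. The condition therefore eventually forbids even one wrong link.

### 1.2 Unobserved Networks

Other work replaces the links by information of another kind. De Paula et al. (2025) recover them from panel data with covariates, and Linkerhägner et al. (2026) study the observation time needed to recover a Hawkes network. Lewbel et al. (2023) identify peer effects without links, using covariates and many groups. Delattre and Fournier (2016) estimate the density of a random interaction graph from long trajectories. Hayes and Levin (2026) start from a noisy low-rank network. We use no covariates and no model for the graph, and we allow both $T=1$ and a single observed node.

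The closest work in method is Carpentier et al. (2021). They estimate the smallest mean in a Gaussian sample, with Laplace transforms for the upper bound and moment matching for the lower bound. Our problem reduces to locating the left endpoint of the mixing distribution in a Poisson mixture. Two features differ: the support is a union of unknown lattices, and the least favorable mixtures must be generated by stationary network processes.

We also borrow three known devices: the three-circles theorem for generating functions (Polyanskiy et al., 2017), moment matching for Poisson mixtures (Wu and Yang, 2019), and couplings with constant sum (Wang and Wang, 2011).

### 1.3 Our contribution

If a node and its neighbors are all silent, the next intensity of that node takes its smallest possible value, the intercept. This endpoint can be found without knowing when the silence occurred. The same idea gives the momentum effect, and the stationary mean then gives the network effect.

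Under Assumptions A1–A3 below, we turn this observation into upper and lower bounds that match up to constants in the exponent. The optimal exponent is of order $1/D$, where $D$ is the out-degree of the observed nodes, or the sum of their distinct out-degrees. Consistency breaks down at $D\asymp\sqrt{\log(nT)}$. For the Gaussian copula used by AF on networks of bounded degree, consistency needs neither their condition on $\mathbf W^*$ nor $T\to\infty$, provided that the estimator is changed. To our knowledge, these results are new.

The lower bounds use nodes of large degree outside the observed set. The sharp one also uses conditional Poisson marginals with a general joint law. A second, weaker lower bound uses only the independence copula, with weighted links.

### 1.4 Outline

Section 2 treats identification and Section 3 the minimax risk. Section 4 applies the results to the copula model. All proofs are in the Appendix.

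**Notation:** We write $\mathbb N=\{0,1,\dots\}$, $L=\log(nT)$, and $f_\lambda$ for the Poisson$(\lambda)$ probability mass function. The $l^1$-norm is $|\cdot|_1$, and $\delta_x$ is a unit mass at $x$. The positive constants $c,C$ may change at each occurrence. Unless stated otherwise, they depend only on the constants $b,\kappa,\gamma$ introduced below.

## 2 Identification results for count network time series

### 2.1 Linear PNAR(1) model

Let $\mathbf W=(w_{ij})$ be a finite nonnegative matrix with zero diagonal and unit row sums. Node $i$ follows the nodes in $\mathcal N(i)=\{j:w_{ij}>0\}$, and $n_i=|\mathcal N(i)|$ is its out-degree. A *PNAR(1) process* is a strictly stationary count process with finite second moments such that

$$
Y_{i,t}\mid\mathcal F_{t-1}\sim \mathrm{Poisson}(\lambda_{i,t}),\qquad 
\lambda_{i,t}=\beta_0+\beta_1\sum_j w_{ij}Y_{j,t-1}+\beta_2Y_{i,t-1}. \tag{1}
$$

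Here $\mathcal F_t$ is the history of the whole network. The joint conditional law is not specified. Fix $b\in(0,1/4]$ and let $\theta=(\beta_0,\beta_1,\beta_2)$ range over

$$
\Theta=\{b\le\beta_0\le 1/b,\ \ \beta_1\ge b,\ \ \beta_2\ge0,\ \ \beta_1+\beta_2\le1-b\}.
$$

Taking expectations and applying Minkowski's inequality, as in Proposition 2 of AF, gives

$$
\mathrm E Y_{i,t}=\mu=\frac{\beta_0}{1-\beta_1-\beta_2},\qquad 
\max_i(\mathrm EY_{i,t}^2)^{1/2}\le\frac{\beta_0+\sqrt\mu}{1-\beta_1-\beta_2}. \tag{2}
$$

We observe a set $I$ of $n$ nodes, called the *panel*, at times $0,\dots,T$, where $T\ge1$. The panel may be a single node or the whole network. No links are observed. Define

$$
\hat Q(y,z)=\frac1{nT}\sum_{i\in I}\sum_{t=1}^T\mathbf 1\{Y_{i,t-1}=y,\ Y_{i,t}=z\},\qquad Q=\mathrm E\hat Q .
$$

Fix $\kappa>0$ and $\gamma\in(0,1)$. For an integer $D\geq1$, consider the following assumptions.

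**A1.** For $y=0$ and $y=1$,
$$
\frac1n\sum_{i\in I}\mathrm P\big(Y_{i,t}=y,\ Y_{j,t}=0\text{ for all }j\in\mathcal N(i)\big)\ge e^{-\kappa D}.
$$

**A2.** $\operatorname{Var}\hat Q(y,z)\le(nT)^{-\gamma}$ for all $y,z$.

**A3.** For $i\in I$ and $j\in\mathcal N(i)$, $w_{ij}=1/n_i$. The distinct values among $\{n_i:i\in I\}$ sum to at most $D$.

Assumption A1 says that silence is about as likely as it is for $D$ independent counts. Assumption A2 is a weak law of large numbers. Section 4 verifies both for Gaussian copula models. If all panel nodes have the same out-degree, A3 bounds that degree by $D$.

### 2.2 Identification without links

**Theorem 1.** *Consider two PNAR(1) processes with parameters $\theta,\theta'\in\Theta$, on possibly different networks, that both satisfy A1. Put $\delta=|Q-Q'|_1$.*

1. *We have $|\theta-\theta'|_1\le CD^2/\log(4/\delta)$. In particular, $Q=Q'$ implies $\theta=\theta'$.*
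2. *If both also satisfy A3, then $|\theta-\theta'|_1\le e^{CD}\delta^{c/D}$.*

Under A1, the law of two consecutive counts at one node therefore determines all three parameters.

**Remark 1.** There is no such identification in the Gaussian network autoregression, even with errors known to be independent standard normal. Take $\beta_0=\beta_2=0$. Arrange $T+1$ layers of $d$ nodes in a cycle, and let each node follow the whole next layer. The values of one node at times $0,\dots,T$ are then independent centered normals with variance $1+\beta_1^2/\{d(1-\beta_1^2)\}$. This equals $3/2$ both for $(d,\beta_1^2)=(1,1/3)$ and for $(d,\beta_1^2)=(2,1/2)$.

## 3 Minimax inference for an unknown network

### 3.1 Upper bounds

Let $\mathcal S$ be the set of pairs $(\theta,Q)$ generated by PNAR(1) processes with $\theta\in\Theta$ that satisfy A1. When A3 is assumed, impose it in $\mathcal S$ too. Choose $(\hat\theta,\tilde Q)\in\mathcal S$ so that $|\tilde Q-\hat Q|_1$ is within $1/(nT)$ of its infimum.

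**Theorem 2.** *Let $\theta\in\Theta$ and $nT\ge2$. Under A1–A2, $\mathrm E|\hat\theta-\theta|_1\le CD^2/L$. Under A1–A3, $\mathrm E|\hat\theta-\theta|_1\le e^{CD}(nT)^{-c/D}$.*

### 3.2 Lower bounds

Define
$$
\mathcal R(n,T,D)=\inf_{\tilde\theta}\ \sup\ \mathrm E|\tilde\theta-\theta|_1 .
$$
The infimum is over all functions of the panel data. The supremum is over all finite networks containing $I$ and all PNAR(1) processes on them with $\theta\in\Theta$ that satisfy A1–A3.

**Theorem 3.** *Let $nT\ge C$.*

1. *If $C\le D\le\sqrt L$, then $\mathcal R(n,T,D)\ge(nT)^{-C/D}$.*
2. *If $D\ge C\sqrt L$, then $\mathcal R(n,T,D)\ge c$.*
3. *Fix $T$ and let $n\ge n_0(T)$. Both bounds remain true for estimators that also see the counts of every node outside $I$ at times $0,\dots,T$, with $c/\sqrt T$ in place of $c$ in part 2.*

The proof uses only unweighted networks and parameters with $\beta_2=0$. The bounds already hold for estimating $\beta_1$ alone. Theorems 2 and 3 together give the main result.

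**Corollary 1.** *For $nT\ge C$,*

$$
(nT)^{-C/D}\le\mathcal R(n,T,D)\le(nT)^{-c/D}\qquad\text{if } C\le D\le c\sqrt{\log(nT)},
$$

*whereas $\mathcal R(n,T,D)\ge c$ if $D\ge C\sqrt{\log(nT)}$.*

In this class the $\sqrt{nT}$ rate is thus lost at a fixed degree. As $D$ increases by a constant factor around $\sqrt L$, the risk rises from at most $e^{-c\sqrt L}$ to a constant.

A polylogarithmic barrier is present even without contemporaneous dependence, and at every value of $\beta_2$.

**Theorem 4.** *Let $\theta,\theta'\in\Theta$ have the same $\mu$ and the same $\beta_2$, and let $nT\ge C$. There are two PNAR(1) processes with conditionally independent components and parameters $\theta,\theta'$, on finite weighted networks, whose panel data are within $1/(nT)$ in total variation. Each panel node has at most $D=\lceil CL^5\rceil$ neighbors, all outside the panel, and A1–A2 hold.*

### 3.3 Further discussion

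**Scope of the lower bounds.** The networks in Theorems 3 and 4 are much larger than the panel. We do not prove a lower bound for the subclass in which the panel is the whole network. We also do not determine the exact degree threshold within the family of waiting-time copulas.

**Computation and extensions.** The estimator $\hat\theta$ shows what is statistically attainable, and no efficient algorithm is claimed. Higher-order and log-linear models are not treated.

## 4 Applications

In the construction used by AF, $Y_{i,t}=P_{i,t}(\lambda_{i,t})$, where each $P_{i,t}$ is a unit-rate Poisson process. The vectors of $l$th waiting times across nodes are independent over $(l,t)$ and share one copula. Suppose that this copula is Gaussian, with correlation matrix $\mathbf R$ satisfying

$$
\max_j\sum_k|R_{jk}|\le B,\qquad \lambda_{\min}(\mathbf R)\ge1/B. \tag{3}
$$

This covers independence. It also covers the AR-1 copula $R_{jk}=\rho^{|j-k|}$ of their simulations, with $B=(1+|\rho|)/(1-|\rho|)$.

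**Proposition 1.** *Assume (3) and $\theta\in\Theta$.*

1. *If $n_i\le D$ for all $i\in I$, then A1 holds with $\kappa=\kappa(b,B)$.*
2. *On every network, $\operatorname{Var}\hat Q(y,z)\le C/T$. In particular, A2 holds for $n=1$ and large $T$.*
3. *If all in-degrees and out-degrees are at most $\Delta$, then A2 holds with $\gamma=\gamma(b,\Delta)$ whenever $nT\ge C(b,B,\Delta)$.*

Applying Theorem 2 with $I$ equal to the whole network and $D=\Delta(\Delta+1)/2$ gives the following.

**Corollary 2.** *Consider the stationary copula PNAR(1) model with (3) and $\theta\in\Theta$, on an unknown unweighted network of $N$ nodes whose in-degrees and out-degrees are at most $\Delta$. For every $T\ge1$,*

$$
\mathrm E|\hat\theta-\theta|_1\le C(NT)^{-c},
$$

*where $c,C$ depend only on $b,B,\Delta$. With arbitrary unknown weights, the bound is $C/\log(NT)$.*

## A Appendix

### A.1 Proof of Theorem 1

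Since $\Theta$ is bounded, we may assume $\delta\le1$. By the Cauchy–Schwarz inequality and (2), $|\mu-\mu'|\le C\sqrt\delta$. Also $\beta_1=1-\beta_2-\beta_0/\mu$ and $\mu\geq b$. It therefore suffices to bound the difference between $x=\beta_0+\beta_2y$ and $x'=\beta_0'+\beta_2'y$ for $y=0,1$. Fix $y$ and assume by symmetry that $\epsilon=x'-x>0$.

The sub-probability measure
$$
\nu=\frac1n\sum_{i\in I}\mathrm P(Y_{i,t-1}=y,\ \lambda_{i,t}\in\cdot\,)
$$
is carried by $[x,\infty)$, and $\nu(\{x\})\ge e^{-\kappa D}$ by A1. Define $\nu'$ likewise, and put
$$
F(s)=\int e^{-s(u-x)}(\nu-\nu')(du).
$$
This function is analytic and bounded by 2 on $\operatorname{Re}s>0$. For $|s-1|\le1$, the Poisson generating function gives
$$
F(s)=e^{sx}\sum_z(1-s)^z(Q-Q')(y,z),
$$
so $|F(s)|\le C\delta$ there.

The map $w=(s-1)/(s+1)$ sends the half-plane to the unit disc, and $|w|\le1/3$ implies $|s-1|\le1$. Moreover,
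$$
\log(1/|w|)\ge(1-|w|^2)/2=2\operatorname{Re}s/|s+1|^2 .
$$
Hadamard's three-circles theorem, with radii $1/3$ and $1$, now yields

$$
|F(s)|\le C\delta^{\operatorname{Re}s/|s+1|^2},\qquad \operatorname{Re}s>0. \tag{A-1}
$$

**Part 1.** Take $s=\max\{1,(\kappa D+1)/\epsilon\}\le CD/\epsilon$. Then
$$
\tfrac12e^{-\kappa D}\le e^{-\kappa D}-e^{-s\epsilon}\le F(s)\le C\delta^{1/(4s)} .
$$
Hence $\log(4/\delta)\le CDs\le CD^2/\epsilon$.

**Part 2.** Let $H=\{\beta_1/n_i:i\in I\}$, and define $H'$ likewise. After translation by $-x$, the measure $\nu$ is carried by $\bigcup_{h\in H}h\mathbb N$, and $\nu'$ by $\bigcup_{h\in H'}(\epsilon+h\mathbb N)$.

Fix $h_*\in H'$ and let $j_{h_*}$ be a positive integer nearest to $\epsilon/h_*$. For the other $h\in H'$, let $j_h$ be a nonnegative integer nearest to $\epsilon/h$. With $\operatorname{sinc}v=\sin(\pi v)/(\pi v)$, set
$$
g(u)=\prod_{h\in H}\operatorname{sinc}\Big(\frac uh\Big)\prod_{h\in H'}\operatorname{sinc}\Big(\frac{u-\epsilon}h+j_h\Big).
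$$
Then $g$ vanishes on both unions, except at $0$.

At $0$, each factor is at least $2/\pi$, with one possible exception. If $v=\epsilon/h_*<1/2$, the factor of $h_*$ is $\operatorname{sinc}(1-v)\ge2v/\pi\ge2\epsilon/\pi$. Since $|H'|\le D$, we obtain $g(0)\ge(2/\pi)^D\min(1,\epsilon)$.

Each factor is the Fourier transform of a complex measure of total variation one on $[-\pi/h,\pi/h]$. By A3, it follows that $g(u)=\int e^{-\mathrm ivu}\zeta(dv)$, where $\zeta$ has total variation at most one and is carried by $[-\Omega,\Omega]$ with $\Omega=2\pi D/b$. By (A-1),
$$
e^{-\kappa D}g(0)\le\nu(\{x\})g(0)=\int F(\Omega+\mathrm iv)\,\zeta(dv)\le C\delta^{1/(5\Omega)} .
$$
As $\epsilon\le C$, this proves part 2. ∎

### A.2 Proof of Theorem 2

Separate the cells with $y,z<k$ from the others. By A2 and Markov's inequality,
$$
\mathrm E|\hat Q-Q|_1\le k^2(nT)^{-\gamma/2}+4\mu/k .
$$
For $k=\lceil(nT)^{\gamma/6}\rceil$, this is at most $C(nT)^{-\gamma/6}$. Since $|\tilde Q-Q|_1\le2|\hat Q-Q|_1+1/(nT)$, we have $|\tilde Q-Q|_1\le(nT)^{-\gamma/12}$ outside an event of probability at most $C(nT)^{-\gamma/12}$. Apply Theorem 1 off this event and the boundedness of $\Theta$ on it. ∎

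### A.3 Preliminary lemmas

Let $V$ have the stationary law $q$ of the chain $V_t\mid V_{t-1}\sim\mathrm{Poisson}(0.99+0.01V_{t-1})$. Put $\Lambda=0.99+0.01V$, so that $\mathrm E\Lambda=1$. Write
$$
m_\lambda(k)=\min\{f_\lambda(k),f_\lambda(k+1),f_\lambda(k+2)\},\qquad c_0=e^{-14}.
$$

**Lemma A.1.** *We have $\mathrm Ee^{52\Lambda}<\infty$, and $\mathrm Em_\Lambda(k)\ge c_0e^{-13k}$ for all $k\in\mathbb N$.*

*Proof.* Start the chain at zero. Jensen's inequality gives $\mathrm Ee^{V_t}\le e^{e-1}(\mathrm Ee^{V_{t-1}})^{1/2}$. Thus $\mathrm Ee^V<\infty$ by Fatou's lemma, which proves the first claim.

For $j=\lfloor k/2\rfloor$, the number $\lambda=0.99+0.01j$ lies in $[(k+2)/200,\max(k,1)]$. Note that $200e<e^{13/2}$. For $k\ge1$, the bound $k!\le k^k$ gives $q_k\ge q_jf_\lambda(k)\ge q_je^{-13k/2}$. Since $q_0=\mathrm Ee^{-\Lambda}\ge e^{-1}$, induction yields $q_k\ge e^{-1-13k}$. In the same way, $m_\lambda(k)\ge e^{-13(k+2)/2}$. Hence $\mathrm Em_\Lambda(k)\ge q_jm_\lambda(k)\ge e^{-14-13k}$. ∎

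In the next two lemmas, $d\ge26$ and $a=e^{-13/d}$, so that $1-a\ge1/d$. Put $c_1=c_0/48$. Call a real sequence $(\sigma_k)_{k\in\mathbb N}$ *admissible* if
$$
\sum_k\sigma_k=\sum_kk\sigma_k=0,\qquad |\sigma_k|\le c_1d^{-3}a^k .
$$

**Lemma A.2.** *There is a law $p$ on $\mathbb N$ with mean $d$ and $p_s\le Ca^s$ that has the following property. For every admissible $\sigma$, there are laws $\Pi_\lambda$ on $\mathbb N^d$, $\lambda>0$, with Poisson$(\lambda)$ marginals and continuous in $\lambda$ in total variation, such that the coordinate sum under $\mathrm E\Pi_\Lambda$ has law $p+\sigma$. Moreover, $p_0+\sigma_0\ge c_1/d$.*

*Proof.* For $s=dk+l$ with $0\le l<d$, let $\mathbf y_s$ have its first $l$ coordinates equal to $k+1$ and the others equal to $k$. With unit vectors $\mathbf e_1,\mathbf e_2$, set
$$
U_s^\pm=\delta_{\mathbf y_s}\pm\delta_{\mathbf y_s+\mathbf e_1}\pm\delta_{\mathbf y_s+\mathbf e_2}+\delta_{\mathbf y_s+\mathbf e_1+\mathbf e_2},
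$$
$$
g_s(\lambda)=\frac{c_0a^s}{24d}\,\frac{m_\lambda(k)}{\mathrm Em_\Lambda(k)}\le\frac{m_\lambda(k)}{24d}.
$$
The inequality follows from Lemma A.1.

A given integer occurs as a coordinate in $U_s^+$ for at most $3d$ values of $s$. Hence every marginal $G_\lambda^{(j)}$ of $G_\lambda=\sum_sg_s(\lambda)U_s^+$ is at most $f_\lambda/2$. Let $u\le1/2$ be the mass of $G_\lambda$, and put
$$
r_j=\frac{f_\lambda-G^{(j)}_\lambda}{1-u}\le2f_\lambda,\qquad 
\Pi^0_\lambda=G_\lambda+(1-u)\bigotimes_{j=1}^dr_j .
$$
This law has Poisson$(\lambda)$ marginals. Let $p$ be the law of the coordinate sum under $\mathrm E\Pi_\Lambda^0$. Its mean is $d$.

Since $\mathrm Eg_s(\Lambda)=2c_1a^s/d$, the first term of $\Pi^0_\lambda$ contributes at most $Ca^s$ to $p_s$. For the second term,
$$
\sum_kr_j(k)a^{-k}\le1+2\big(e^{\lambda(1/a-1)}-1\big)\le e^{2\lambda(1/a-1)}\le e^{52\lambda/d}.
$$
By Markov's inequality, it contributes at most $a^s\mathrm Ee^{52\Lambda}$. Thus $p_s\le Ca^s$.

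Given $\sigma$, define $w_s=\sum_k(k-s-1)_+\sigma_k$. Admissibility gives $w_{-1}=w_{-2}=0$ and, for $s\ge0$,
$$
|w_s|\le \frac{c_1d^{-3}a^s}{(1-a)^2}\le\tfrac12\mathrm Eg_s(\Lambda).
$$
Also $w_k-2w_{k-1}+w_{k-2}=\sigma_k$. Set
$$
\Pi_\lambda=\Pi_\lambda^0+\sum_{s\ge0}\frac{w_s}{\mathrm Eg_s(\Lambda)}\,g_s(\lambda)\,U_s^- .
$$
This measure dominates $G_\lambda/2$, so it is nonnegative and $p_0+\sigma_0\ge c_1/d$. Each $U_s^-$ has zero marginals, and its image under the coordinate sum is $\delta_s-2\delta_{s+1}+\delta_{s+2}$. Hence the marginals are unchanged and the sum has law $p+\sigma$. Every point mass is continuous in $\lambda$, so Scheffé's lemma gives continuity in total variation. ∎

Define $\chi(x)=3^{|x|}$ for $x<0$, and $\chi(x)=a^{-x}e^{-x/d^2}$ for $x\ge0$. This function is at least one and increases on $[0,\infty)$.

**Lemma A.3.** *Let $K\ge1$ and $S\sim p$. Let $X$ be a real random variable on the same space, with mean $d$ and*

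$$
\varrho:=\mathrm E\Big|\int_S^X\chi(x)\,dx\Big|\le\frac{c_1}{5}\,d^{-6}e^{-53K/d}. \tag{A-2}
$$

*Then there is an admissible $\sigma$ such that $p+\sigma$ and $X$ have the same first $K$ moments.*

*Proof.* We use the Meixner polynomials $\phi_m$, of degree at most $m$, defined by
$$
\sum_{m\ge0}\phi_m(x)z^m=\frac{e^{x\ell(z)}}{1-az},\qquad \ell(z)=\log(1-z/a)-\log(1-az),\quad |z|<a .
$$
They are orthonormal for the weights $(1-a^2)a^{2k}$ on $\mathbb N$. Indeed, the inner product of the generating functions at $z$ and $z'$ is
$$
\frac{1-a^2}{(1-az)(1-az')-(a-z)(a-z')}=\frac1{1-zz'} .
$$

On the circle $|z|=a^2$,
$$
\frac a3\le\frac{a-a^2}{1-a^3}\le\Big|\frac{a-z}{1-az}\Big|\le\frac{a+a^2}{1+a^3}\le1-(1-a)^2\le e^{-1/d^2}.
$$
There we therefore have $|e^{x\ell(z)}|\le\chi(x)$, $|\ell(z)|\le5$ and $|1-az|\ge1/d$. Cauchy's estimate gives, for real $x$,
$$
|\phi_m(x)|\le d\,a^{-2m}\chi(x),\qquad|\phi_m'(x)|\le5d\,a^{-2m}\chi(x).
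$$

Now put
$$
\sigma_k=(1-a^2)a^{2k}\sum_{m=0}^K\phi_m(k)\{\mathrm E\phi_m(X)-\mathrm E\phi_m(S)\}.
$$
By orthonormality, $\sum_k(p_k+\sigma_k)P(k)=\mathrm EP(X)$ for every polynomial $P$ of degree at most $K$. In particular, $\sigma$ has zero mass and zero mean. Since $K+1\le de^{K/d}$,
$$
|\sigma_k|\le5(K+1)d^2a^{-4K}\varrho\,a^k\le5d^3e^{53K/d}\varrho\,a^k\le c_1d^{-3}a^k .\qquad∎
$$

**Lemma A.4.** *For all large $r$, all $d\ge2r$ and all $\eta\in(0,1)$, there are $r$ Poisson(1) variables whose sum $Z$ satisfies*
$$
\mathrm P(Z=0)\ge\eta e^{-r},\qquad \mathrm E\big[e^{14Z/d};\,Z\ne r\big]\le C\eta+C^r/r! .
$$

*Proof.* First form the following mixture.

- For $2\le k\le r$, with probability $rf_1(k)/\lfloor r/k\rfloor$, set $\lfloor r/k\rfloor$ coordinates to $k$, set $(k-1)\lfloor r/k\rfloor$ coordinates to 0, and set the rest to 1, in uniformly random order. The sum is $r$.
- For $k>r$, set all coordinates to $k$ with probability $f_1(k)$, and all to 0 with probability $(k-1)f_1(k)$.
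- With the remaining probability, set all coordinates to 1.

Since $r/\lfloor r/k\rfloor\le2k$, dominated convergence shows that the first two items have total probability tending to $1-e^{-1}$. The mixture is thus well defined for large $r$. Each coordinate has mean one and equals $k$ with probability $f_1(k)$ for every $k\ge2$. It is therefore Poisson(1).

Finally, with probability $\eta$, replace the vector by $r$ independent Poisson(1) variables. This gives the first bound. The expectation in the second is at most
$$
\eta\exp\{r(e^{14/d}-1)\}+\sum_{k>r}(e^{7k}+k)f_1(k)\le C\eta+C^r/r!.\qquad∎
$$

### A.4 Proof of Theorem 3

Let $K=\lceil3L\rceil$. For a value $\epsilon\le1/2$ chosen below, we compare
$$
\theta_0=\big(\tfrac12,\tfrac12,0\big),\qquad\theta_1=\big(\tfrac{1-\epsilon}2,\tfrac{1+\epsilon}2,0\big).
$$
Both lie in $\Theta$ and have $\mu=1$.

#### A.4.1 Two laws for the intensity

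*For part 1*, take $d=D$, $r=0$, $Z=0$ and $X=S+\epsilon(S-d)$, where $\epsilon\le d^{-2}$. Between $S$ and $X$, we have $-1\le x\le(1+\epsilon)S$, and hence $\chi(x)\le3a^{-S}e^{-S/(2d^2)}$. Therefore
$$
\varrho\le C\epsilon\sum_s(s+d)e^{-s/(2d^2)}\le C\epsilon d^4 .
$$
Thus (A-2) holds with $\epsilon=c\,d^{-10}e^{-53K/d}$. Since $D\le\sqrt L$, this gives $\epsilon\ge(nT)^{-C/D}$.

*For part 2*, take $d=\lceil(424K/\kappa)^{1/2}\rceil$, so that $53K/d\le\kappa d/8$. The hypothesis on $D$ allows us to assume $D\ge2d$. Fix $0<\epsilon_0\le\min(1/2,\kappa/8)$ and put
$$
r=\lfloor\epsilon_0d\rfloor,\qquad\epsilon=r/d,\qquad\eta=e^{-\kappa d/2}.
$$
Let $Z$ be given by Lemma A.4, independent of $S$, and set $X=S+Z-r$. Between $S$ and $X$, we have $\chi(x)\le3^r\chi(S)e^{13Z/d}$. Also $|X-S|\le de^{Z/d}$ and $\mathrm E\chi(S)\le Cd^2$. For large $d$, we have $C^r/r!\le\eta$, so
$$
\varrho\le Cd^33^r\eta\le Cd^3e^{-\kappa d/4}.
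$$
Hence (A-2) holds for large $nT$, and $\epsilon\ge\epsilon_0/2$.

In both cases, take $\sigma$ from Lemma A.3 and let $S_0\sim p+\sigma$. Under $\theta_0$, consider a node with $d$ neighbors whose total count is $S_0$. Under $\theta_1$, consider a node with $d+r$ neighbors whose total count is $S+Z$. Their next intensities are
$$
\lambda^{(0)}=\frac12+\frac{S_0}{2d},\qquad\lambda^{(1)}=\frac12+\frac X{2d}.
$$
These have the same first $K$ moments. The tail bounds above give $\mathrm Ee^{4\lambda^{(j)}}\le Cd$. Expanding $f_\lambda=\sum_k\lambda^k(\delta_1-\delta_0)^{*k}/k!$ in convolution powers yields

$$
\big|\mathrm Ef_{\lambda^{(0)}}-\mathrm Ef_{\lambda^{(1)}}\big|_1\le\sum_{j=0}^1\sum_{k>K}\frac{\mathrm E(2\lambda^{(j)})^k}{k!}\le Cd\,2^{-K}. \tag{A-3}
$$

#### A.4.2 The networks

Write the parameter as $(1-\beta,\beta,0)$. Let $M$ be large and $m=\lfloor 0.01M/(\beta-0.01)\rfloor$, so that $m\le M$ and $\beta m/(m+M)\to0.01$. The network has the following parts.

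- *Pool.* There are two groups of $M$ nodes. Each node follows the whole other group.
- *Cycles.* Each block contains $T+1$ layers of $M$ nodes, arranged in a cycle. All nodes of a layer follow the first pool group and the first $m$ nodes of the next layer. They share one Poisson count.
- *Sources.* Each block contains $d$ nodes that follow the first pool group and the first $m$ nodes of layer 1. Given their common intensity $\lambda$, their joint law is $\Pi_\lambda$ from Lemma A.2. Blocks of type 0 use the perturbation $\sigma$, and blocks of type 1 use the zero perturbation.
- *Extra sources.* A block of type 1 contains $r$ further nodes that follow only the first pool group. At intensity one, their joint law is that of Lemma A.4. At other intensities, it is obtained by independent thinning or by adding independent Poisson counts.

Under $\theta_j$, each panel node follows all the sources, including any extra sources, of its own block of type $j$. Apart from the dependence just specified, all counts are conditionally independent. All links are unweighted, and (1) and A3 hold.

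A stationary version exists. For the pool and the cycles, write each count as a unit-rate Poisson process evaluated at its intensity, and iterate from zero in the remote past. The iteration is increasing and is bounded in $L^2$ as in (2). The remaining nodes lie downstream and involve no feedback.

Now let $M\to\infty$ with everything else fixed. The average of a pool group has mean one and variance $1/\{M(1-\beta^2)\}$. Define an *ideal block* by giving the cycle layers and the $d$ sources the intensity $0.99+0.01v$, where $v$ is the previous count of the layer they follow, and by giving the extra sources intensity one.

Drive the actual and ideal cycles by the same Poisson processes. The largest expected absolute difference $u$ between their counts satisfies $u\le0.01u+o(1)$, so $u\to0$. The source laws are continuous in their intensities. We can therefore couple the actual and ideal blocks and panel so that they agree on any fixed time window with probability tending to one. In this coupling, the ideal system is independent of the pool.

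An ideal cycle splits along its diagonals into $T+1$ independent stationary copies of the chain $V_t$. The counts of layer 1 at $T+1$ consecutive times are thus independent with law $q$. It follows that, under $\theta_j$, the $n(T+1)$ ideal panel counts are independent with law $\mathrm Ef_{\lambda^{(j)}}$. Each is also independent of the simultaneous counts of its neighbors.

#### A.4.3 Proof of parts 1 and 2

We first check the assumptions in the ideal system. Since $\lambda^{(j)}\ge1/4$ has mean one, a panel count takes each of the values 0 and 1 with probability at least $c$. Its neighbors are all silent with probability at least $c_1d^{-1}e^{-5\kappa d/8}$. The left side of A1 therefore exceeds $2e^{-\kappa D}$ when $d$ is large. Also $\operatorname{Var}\hat Q(y,z)\le3/(4nT)$ for every cell. Both assumptions hold with slack, so the actual systems satisfy A1 and A2 for large $M$.

By (A-3), the total variation distance between the two laws of the panel data is at most $Cd\,nT2^{-K}+o(1)$. This is below $1/4$ when $nT$ and then $M$ are large. Le Cam's two-point inequality gives $\mathcal R(n,T,D)\ge c\epsilon$. ∎

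#### A.4.4 Proof of part 3

Under both parameters, include $J$ blocks of each type. Under $\theta_j$, attach the panel nodes to a uniformly random ordered set of $n$ distinct blocks of type $j$. Every such choice gives a process in the class. We compare the two resulting mixtures.

As $M\to\infty$, the blocks and panel become independent of the pool in total variation. The ideal blocks have the same law under both parameters. Given their observed counts, the probability of any panel outcome is a bounded U-statistic of $J$ independent blocks. As $J\to\infty$, it converges to its unconditional value. By Scheffé's lemma, the panel then becomes independent of the blocks in total variation. Choosing $J$ and then $M$ large, it remains only to compare the pools.

Given the group totals, the pool counts are uniform multinomials, whose law does not involve the parameter. The totals form two independent stationary chains
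$$
\Sigma_t\mid\Sigma_{t-1}\sim\mathrm{Poisson}\big(M+\beta(\Sigma_{t-1}-M)\big),\qquad\operatorname{Var}\Sigma_t\le CM .
$$
Drive the chains for the two values of $\beta$ by the same Poisson processes. Let $u$ be the $L^2$-distance between their stationary intensities. The $L^2$-distance between their counts is at most $(u^2+u)^{1/2}\le u+1/2$. Hence
$$
u\le\tfrac34(u+\tfrac12)+C\epsilon\sqrt M,\qquad\text{so}\qquad u\le C(1+\epsilon\sqrt M).
$$

The Kullback–Leibler divergence of $f_x$ from $f_y$ is at most $(x-y)^2/y$, and here all intensities are at least $M/4$. Use convexity of the divergence at time 0 and the chain rule afterwards. The divergence between the pools is then at most $CT\epsilon^2+o(1)$.

In part 1, $\epsilon\to0$ as $n\to\infty$, uniformly in $D\le\sqrt L$. In part 2, take $\epsilon_0=c/\sqrt T$. Pinsker's inequality bounds the distance between the pools by $1/4$, and Le Cam's inequality applied to the two mixtures completes the proof. ∎

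### A.5 Proof of Theorem 4

We use the following special case of Kane (2015, Theorem 4). Let $\pi$ be a probability measure on $[0,1]$ such that $\sup g\le A\int g\,d\pi$ for every polynomial $g$ of degree at most $K$ that is nonnegative on $[0,1]$. Then, for every integer $m>(K-1)A$, there are $m$ points of $[0,1]$, not necessarily distinct, whose empirical measure has the same first $K$ moments as $\pi$.

#### A.5.1 The weights

Assume $\epsilon=\beta_1'-\beta_1\geq0$, and let $K=\lceil CL\rceil$. For polynomials of degree at most $K$, Markov's inequality gives $\sup|P'|\le2K^2\sup|P|$ on $[0,1]$. Consequently,
$$
|P(0)|\le(1-b/2)^{-1}\sup_{[b/(4K^2),\,1]}|P| .
$$
By the Hahn–Banach and Riesz theorems, there is a signed measure $\tau=\tau^+-\tau^-$ on $[b/(4K^2),1]$, of total variation at most $(1-b/2)^{-1}$, with $\int P\,d\tau=P(0)$ for all such $P$. Its total mass is one, so $\tau^-$ has mass $u\le b/2$.

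Put $\ell=2(\beta_1-\epsilon u)\ge b$, and define on $[0,1]$
$$
\nu=\epsilon x^{-1}\tau^-+\ell\,dx,\qquad\nu'=\epsilon x^{-1}\tau^++\ell\,dx .
$$
Their first moments are $\beta_1$ and $\beta_1'$, and their moments of orders $2,\dots,K$ agree. Add atoms at zero so that both have mass $M_0=CK^2$.

Markov's inequality also gives $\sup g\le8K^2\int_0^1g\,dx$ for nonnegative $g$. Kane's theorem therefore applies to $\nu/M_0$ and $\nu'/M_0$ with $m=\lceil9K^3M_0/b\rceil\le CK^5$. Multiplying the resulting points by $M_0/m$ gives $v_j,v_j'\in[0,K^{-3}]$ such that

$$
\sum_{j=1}^mv_j=\beta_1,\qquad\sum_{j=1}^mv_j'=\beta_1',\qquad\sum_{j=1}^mv_j^k=\sum_{j=1}^m(v_j')^k\quad(2\le k\le K). \tag{A-4}
$$

#### A.5.2 The processes

Give each panel node its own $m$ neighbors, with weights $v_j/\beta_1$ under $\theta$ and $v_j'/\beta_1'$ under $\theta'$. Each neighbor follows the first group of a pool as in Section A.4.2. All counts are conditionally independent.

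The pool averages converge to $\mu$ in $L^2$ as $M\to\infty$. By the same coupling as before, it suffices to treat the limit. There the neighbors are independent stationary chains with intensity $(1-\beta_2)\mu+\beta_2V_{t-1}$, where $V_{t-1}$ is the neighbor's own previous count.

We use the branching representation of Hawkes and Oakes (1974). Each neighbor receives immigrants at rate $(1-\beta_2)\mu$. Each immigrant founds a Galton–Watson family with Poisson$(\beta_2)$ offspring. The total family size $G$ has exponential tails, so $\mathrm EG^k\le k!\,C^k$.

A panel node receives *arrivals*: Poisson$(\beta_0)$ spontaneously, and Poisson$(v_j)$ for each event at neighbor $j$ in the previous period. Its counts are the sizes of the families founded by these arrivals. This last step is the same under both parameters.

Consider the vector of arrivals at the $T+K$ times $-K+1,\dots,T$. We work in the convolution algebra $l^1(\mathbb N^{T+K})$. For a neighbor's family founded at time $s$, let $x_{s,t}$ be its size at time $t-1$, and set
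$$
A_s=\sum_{t=-K+1}^Tx_{s,t}(\delta_{\mathbf e_t}-\delta_0).
$$
Then $\sum_s\mathrm E|A_s|_1^k\le2^k(T+K)\mathrm EG^k$. The arrival vector is compound Poisson with law $\exp\Gamma$, where
$$
\Gamma=\beta_0\sum_t(\delta_{\mathbf e_t}-\delta_0)+(1-\beta_2)\mu\sum_{k\ge1}\frac{\sum_jv_j^k}{k!}\sum_s\mathrm EA_s^{*k}.
$$

The first term and the term $k=1$ add up to $(\beta_0+\beta_1\mu)\sum_t(\delta_{\mathbf e_t}-\delta_0)$. The coefficient equals $(1-\beta_2)\mu$ under both parameters. The terms $2\le k\le K$ agree by (A-4). Thus, for large $K$,
$$
|\Gamma-\Gamma'|_1\le C(T+K)\sum_{k>K}C^kK^{-3(k-1)}\le(T+K)2^{-K}.
$$
Since $\exp\{u\Gamma+(1-u)\Gamma'\}$ is a probability measure for $u\in[0,1]$, the same bound holds for $|\exp\Gamma-\exp\Gamma'|_1$.

Earlier arrivals have $\mu\beta_2^K$ expected descendants at time 0. The two limiting panel laws are therefore within
$$
n\{(T+K)2^{-K}+2\mu(1-b)^K\}\le\frac1{2nT}
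$$
in total variation, if the constant in $K$ is large enough. Taking $M$ large gives the claimed distance.

Assumption A1 follows from Proposition 1(1), after enlarging the constant in $D$. In the limit, the panel nodes are independent, so Proposition 1(2), applied to each node, gives $\operatorname{Var}\hat Q(y,z)\le C/(nT)$. Hence A2 holds for large $nT$ and $M$. ∎

### A.6 Proof of Proposition 1

Here constants may also depend on $B$.

**Part 1.** Let $J=\{i\}\cup\mathcal N(i)$. With probability at least $1/2$, we have $\sum_{j\in J}\lambda_{j,t}\le2\mu(D+1)$. Condition on such a past, and let $E_j$ be the first waiting time at node $j$.

For $y=0$, require $E_j\in(\lambda_{j,t},\lambda_{j,t}+1)$ for all $j\in J$. For $y=1$, require instead at node $i$ that $E_i\in(b/2,b)$ and that the second waiting time exceed $\lambda_{i,t}$. The last requirement is independent of the others and has probability $e^{-\lambda_{i,t}}$.

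Put $z_j=\Phi^{-1}(e^{-E_j})$, where $\Phi$ is the standard normal distribution function. For $E_j\ge b/2$, we have $z_j^2\le C+2E_j$. A correlation matrix has determinant at most one, so by (3) the copula density on $J$ is at least $\exp(-B\sum_jz_j^2/2)$. Each required event thus has conditional probability at least
$$
\exp\Big\{-C\sum_{j\in J}(1+\lambda_{j,t})\Big\}\ge e^{-CD}.
$$

**Part 2.** Let $h_{i,t}=\mathbf 1\{Y_{i,t-1}=y,Y_{i,t}=z\}$. Define $h^{[r]}_{i,t}$ in the same way, for the process restarted from zero at time $t-r$ with the same Poisson processes. The restarted counts are no larger than the original ones, and the mean difference after $k$ steps is $\mu(\beta_1+\beta_2)^k$. Therefore
$$
\mathrm P(h_{i,t}\ne h^{[r]}_{i,t})\le C(1-b)^r .
$$
Since $h_{i,t}^{[r]}$ is independent of $\mathcal F_{t-r}$, covariances at lag $r$ are at most $C(1-b)^r$ in absolute value. Summing over lags gives the bound $C/T$.

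**Part 3.** The variable $h_{i,t}^{[r]}$ depends only on the noise at times in $(t-r,t]$ and at the set $\mathcal B_i$ of nodes reachable from $i$ in at most $r$ steps. Each $\mathcal B_i$ has at most $(\Delta+1)^r$ elements, and each node belongs to at most $(\Delta+1)^r$ of these sets.

For two jointly Gaussian families, the maximal correlation between square-integrable functions equals the maximal correlation between linear combinations (Kolmogorov and Rozanov, 1960). With (3), this gives
$$
\big|\operatorname{Cov}(h^{[r]}_{i,t},h^{[r]}_{i',t'})\big|\le B\sum_{j\in\mathcal B_i}\sum_{k\in\mathcal B_{i'}}|R_{jk}| .
$$
The covariance is zero for $|t-t'|\ge r$. Summing over $i'$ and $t'$, and adding the approximation error, yields
$$
\operatorname{Var}\hat Q(y,z)\le\frac{Cr(\Delta+1)^{2r}}{nT}+C(1-b)^r .
$$
Take $r=\lceil L/\{4\log(\Delta+1)\}\rceil$. ∎

## References

Armillotta, M. and Fokianos, K. (2024). Count network autoregression. *Journal of Time Series Analysis* 45. arXiv:2104.06296.

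Carpentier, A., Delattre, S., Roquain, E. and Verzelen, N. (2021). Estimating minimum effect with outlier selection. *Annals of Statistics* 49. arXiv:1809.08330.

de Paula, Á., Rasul, I. and Souza, P. C. L. (2025). Identifying network ties from panel data: theory and an application to tax competition. *Review of Economic Studies* 92.

Delattre, S. and Fournier, N. (2016). Statistical inference versus mean field limit for Hawkes processes. *Electronic Journal of Statistics* 10.

Fokianos, K., Støve, B., Tjøstheim, D. and Doukhan, P. (2020). Multivariate count autoregression. *Bernoulli* 26.

Hawkes, A. G. and Oakes, D. (1974). A cluster process representation of a self-exciting process. *Journal of Applied Probability* 11.

Hayes, A. and Levin, K. (2026). Estimating peer effects in noisy, low-rank networks via network smoothing. arXiv:2605.03204.

Kane, D. M. (2015). Small designs for path-connected spaces and path-connected homogeneous spaces. *Transactions of the American Mathematical Society* 367. arXiv:1112.4900.

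Kolmogorov, A. N. and Rozanov, Yu. A. (1960). On strong mixing conditions for stationary Gaussian processes. *Theory of Probability and Its Applications* 5.

Lewbel, A., Qu, X. and Tang, X. (2023). Social networks with unobserved links. *Journal of Political Economy* 131.

Linkerhägner, J., Bortolasi, M., Baldassari, L., de Hoop, M. V. and Dokmanić, I. (2026). On minimal observation time for recovering latent Hawkes networks. arXiv:2605.08400.

Polyanskiy, Y., Suresh, A. T. and Wu, Y. (2017). Sample complexity of population recovery. *Proceedings of the Conference on Learning Theory*.

Wang, B. and Wang, R. (2011). The complete mixability and convex minimization problems with monotone marginal densities. *Journal of Multivariate Analysis* 102.

Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics* 47.

Zhu, X., Pan, R., Li, G., Liu, Y. and Wang, H. (2017). Network vector autoregression. *Annals of Statistics* 45.
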